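# A semidefinite relaxation of k-means is tight on overlapping Gaussian clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations of $k$-means often return an exactly optimal clustering even when the clusters overlap. For Gaussian mixtures, however, the known guarantees require enough separation to recover every label. With $n$ points and unit noise, this means a squared distance of about $8\log n$ between the means. We remove this requirement. First, we prove that for fixed $k$ and growing dimension $d\le n$, the Peng–Wei semidefinite program with a standard family of cutting planes is tight with high probability at squared separation $(4+o(1))\log d$, however large $n$ is. In fixed dimension, a constant separation gives tightness with probability $0.99$. We further show that the cuts are necessary: without them, the threshold remains at $8\log n$ when $d=n^{o(1)}$. Finally, we conjecture that the constant $4$ is optimal.

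## 1 Introduction

The *$k$-means problem* asks for a partition of $x_1,\dots,x_n\in\mathbb R^d$ into clusters $P_1,\dots,P_k$, with centroids $m_1,\dots,m_k$, that minimizes
$$\sum_{a=1}^k\sum_{i\in P_a}\|x_i-m_a\|^2. \tag{1}$$
It is NP-hard already for $k=2$ [1]. A convex relaxation of (1) is *tight* if some partition attains its optimum. In that case the relaxation certifies that the partition is optimal.

Existing proofs of tightness for random data show that the relaxation returns the planted labels. This approach stops working as soon as a few points lie closer to another component's mean than to their own. The optimal partition is then an implicit function of the whole sample, and there is no explicit solution around which to build a dual certificate. Awasthi et al. [3] raise tightness for overlapping clusters, and for Gaussian mixtures in particular, as an open direction. It is the clustering case of a COLT open problem of Bandeira, Khoo, and Singer [5], who ask why semidefinite relaxations remain tight when exact recovery is impossible.

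We consider mixtures of $k$ Gaussians with identity covariance whose closest means are at distance $\Delta$, and we ask three questions.

1. *Can a relaxation of polynomial size be tight when the labels cannot be recovered?*

   Yes. The Peng–Wei relaxation [20], strengthened by the inequalities of De Rosa and Khajavirad [9], is tight with probability close to one once $\Delta\ge2\sqrt{\log d}+C$. The best previous guarantee requires $\Delta^2\ge(8+o(1))\log n$ [8]. Our condition halves this when $d=n$, and it does not involve the sample size.

2. *Does local search reach the exact optimum in this regime?*

   Yes, from any reasonably good starting point. Among partitions within $O(n)$ of the optimal cost, only the optimum cannot be improved by moving a single point.

3. *Would a better analysis of the original relaxation do as well?*

   No. Without the cuts, tightness fails for $C\le\Delta\le\sqrt{8\log(n/d)}-C$.

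### 1.1 Outline of our results

Section 2 defines the relaxations and the data model. It also gives a deterministic condition for tightness that allows points very close to a cluster boundary (Proposition 1).

Section 3 states the main result, which answers the first two questions (Theorem 2).

Section 4 gives the lower bound for the relaxation without cuts (Theorem 3).

Section 5 discusses whether $4\log d$ is the exact threshold. All proofs are in the appendices.

### 1.2 Related work

**Relaxations of $k$-means.** Conditions under which the Peng–Wei relaxation returns a planted partition appear in [3, 14, 16]. Chen and Yang [8] find the sharp condition for Gaussian mixtures. Below that separation, the literature bounds the number of errors made after rounding [11, 26], which does not determine the minimizer of (1). The minimizer can be found by enumeration in time $n^{O(kd)}$ [15].

Cutting planes are central to exact solvers [21]. De Rosa, Khajavirad, and Wang [10] report that the linear program built from the inequalities we use is almost always tight on real data. The probabilistic guarantees in [9, 10] concern recovery of planted clusters.

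**Tightness without exact recovery.** For continuous parameters, tightness is known for phase synchronization [4, 24] and generalized Procrustes analysis [17]. The signal-to-noise ratio in these results grows at least logarithmically with $n$. For multireference alignment, recent work places the tightness threshold at noise variance of order $1/\log\log n$, beyond the point where shift recovery fails [25]. In fixed dimension, our result holds at a noise level independent of $n$.

**Techniques.** Optimization by single-point moves is Hartigan's method [22]. Our coarse bound on misclassified points is a contraction argument of the kind used by Lu and Zhou [19]. Fixing a binary variable when its linear coefficient dominates its interactions is a classical persistency test [12]. Ardeshir, Sanford, and Hsu [2] make leave-one-out margins of a support vector machine conditionally independent by holding out a block of samples. We also hold out a block. Ours depends on the data, so we take a union bound over blocks, as in sample compression [18].

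## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\delta_{ij}$ for the Kronecker delta. The matrix $X$ has rows $x_i$. Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on the parameter $\kappa$ of Definition 1. Unnumbered constants may change from line to line.

### 2.2 Optimization problems

For a partition $\mathcal P$, let $n_a=|P_a|$ and let $a(i)$ be the cluster containing $i$. The *partition matrix* $Z_{\mathcal P}$ has entries $1/n_a$ on $P_a\times P_a$ and zeros elsewhere. The cost (1) equals $\|X\|_F^2-\langle XX^\top,Z_{\mathcal P}\rangle$, and we denote its minimum by OPT. The Peng–Wei relaxation is
$$\max\ \langle XX^\top,Z\rangle\quad\text{such that}\quad Z\succeq0,\quad Z_{ij}\ge0,\quad Z\mathbf 1=\mathbf 1,\quad \operatorname{tr}Z=k. \tag{SDP}$$
The program (SDP+) adds the cuts of [9]:
$$\sum_{j\in T}Z_{ij}\le Z_{ii}+\sum_{j,l\in T,\ j<l}Z_{jl}\qquad\text{for } 2\le|T|\le k,\ i\notin T. \tag{2}$$
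Partition matrices satisfy (2), because $t\le1+\binom t2$ for all integers $t\ge0$. When $i\in T$, the inequality follows from nonnegativity of $Z$. There are $O(n^{k+1})$ cuts, and for $k=2$ they are the usual triangle inequalities.

For $b\ne a=a(i)$, define the *margins*
$$g_{ib}=\|x_i-m_b\|^2-\|x_i-m_a\|^2,\qquad h_{ib}=g_{ib}-\frac d{n_a}-\frac d{n_b},\qquad h_i=\min_{b\ne a}h_{ib}.$$
The correction in $h_{ib}$ accounts for the influence of $x_i$ on the centroids.

A partition is *stable* if no move of a single point lowers its cost. When $n_a\ge2$, moving $i$ from $P_a$ to $P_b$ changes the cost by $\frac{n_b}{n_b+1}\|x_i-m_b\|^2-\frac{n_a}{n_a-1}\|x_i-m_a\|^2$. Hence a stable partition satisfies
$$g_{ib}\ge\Big(\frac1{n_a}+\frac1{n_b}\Big)\|x_i-m_a\|^2. \tag{3}$$

### 2.3 Data model

**Definition 1.** Let $2\le k\le\kappa$ and $d\le n$. A *mixture sample* consists of points $x_i=\mu_{z_i}+\xi_i$ with independent $\xi_i\sim\mathcal N(0,I_d)$. The labels $z_i\in[k]$ are fixed, and each label occurs at least $n/\kappa$ times. The *separation* is $\Delta=\min_{a\ne b}\|\mu_a-\mu_b\|$, and we assume $\max_{a,b}\|\mu_a-\mu_b\|\le\kappa\Delta$.

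The optimizers of all our problems are invariant under translation, so we take $\mu_1=0$. Let $\Xi$ have rows $\xi_i$. The event $\Omega=\{\|\Xi\|\le3\sqrt n\}$ has probability at least $1-e^{-n/2}$ [23].

### 2.4 A sufficient condition for tightness

We measure the interaction between points by
$$\zeta_i=\Delta^2+\|\xi_i\|+\max_a|\xi_i\cdot\mu_a|,\qquad A_{ij}=|\xi_i\cdot\xi_j-d\delta_{ij}|+\zeta_i+\zeta_j,\qquad A(j,I)=\sum_{i\in I}A_{ij}.$$
The typical size of $A_{ij}$ is $M:=\sqrt d+\Delta^2$.

Let $B\subseteq[n]$ have $|B|\le n/\Delta^2$. A partition of a set $N\supseteq[n]\setminus B$ is *faithful off $B$* if $a(i)=z_i$ for all $i\notin B$. Such a partition has $\|m_a-\mu_a\|\le\|\Xi\|/\sqrt{n_a}+\kappa\Delta|B|/n_a$. Thus, on $\Omega$ and for $\Delta\ge C$,
$$n_a\ge \frac n{2\kappa}\quad\text{and}\quad\|m_a-\mu_a\|\le C_0\qquad\text{for all }a. \tag{4}$$
Expanding $x_i-m_a=\xi_i+(\mu_{z_i}-\mu_a)+(\mu_a-m_a)$ then gives, for all $i,j\in[n]$ and all $a$,
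$$(x_i-m_a)\cdot(x_j-m_a)=d\delta_{ij}+O(A_{ij}),\qquad\|x_i-m_a\|\le C\zeta_i. \tag{5}$$

**Proposition 1.** *There is a constant $K_0$ such that the following holds on $\Omega$ when $\Delta\ge K_0$. Let $\mathcal P$ be a partition of $N$ that is faithful off $B$, and fix an ordering of $B\cap N$. For $j\in B\cap N$, let $B_j$ consist of $j$ and all later elements. For $j\notin B$, let $B_j=B\cap N$. Suppose that*
$$h_j\ge\Delta\ \text{ for all } j\notin B,\qquad\min(h_j,\Delta)>\frac{K_0}nA(j,B_j)\ \text{ for all } j\in N. \tag{6}$$
*Then $Z_{\mathcal P}$ is the unique solution of (SDP+) for the points $(x_i)_{i\in N}$.*

A point of $B$ has to outweigh only its interactions with itself and the points that follow it. The last point may therefore have a margin of order $M/n$. We prove the proposition in Appendix A.

### 2.5 Previous results

We record the state of the art for comparison. Our proofs do not use it.

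**Theorem 1** (Chen and Yang [8], specialized to fixed $k$ and $d\le n$). *Consider balanced classes and fix $\varepsilon>0$. If $\Delta^2\ge(8+\varepsilon)\log n$, then (SDP) returns the planted partition with probability tending to one. If $\Delta^2\le(8-\varepsilon)\log n$, then exact recovery is impossible in the minimax sense.*

## 3 Tightness for overlapping clusters

**Theorem 2** (Tightness with cuts). *For a mixture sample, the following hold with probability at least*
$$1-\sqrt d\,\exp\Big(-\frac{\Delta^2}8+C\Delta\Big)-Ce^{-n/2}.$$

1. *The program (SDP+) has a unique solution, and it is the matrix of the unique minimizer of (1).*
2. *This minimizer is the only stable partition with cost at most $\mathrm{OPT}+\kappa n$.*

**Remark 1.** The failure probability is at most $\delta+Ce^{-n/2}$ whenever $\Delta\ge2\sqrt{\log d+2\log(1/\delta)}+C$. In particular, it tends to zero if $d\to\infty$ and $\Delta^2\ge(4+\varepsilon)\log d$.

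**Remark 2.** For fixed $d$ and $\delta$, a constant separation suffices for all large $n$. A constant fraction of the points then lie closer to a wrong mean than to their own.

The proof is in Appendix B, and we summarize it here. The difficulty is that margins are measured against centroids that depend on every point, and Proposition 1 needs them down to scale $M/n$.

We try to construct the ordering in (6) greedily, by repeatedly removing a point whose margin outweighs its interactions with the points that remain. Suppose this procedure stalls on a set $I$ of $r$ points. The ordering found so far then certifies the optimal clustering of the sample with $I$ deleted. The boundaries of that clustering do not depend on the points in $I$. Yet all $r$ of those points have margins of order $rM/n$ with respect to them.

For a fixed $I$, this has probability roughly $(e^{-\Delta^2/8}rM/n)^r$. The factor $(r/n)^r$ pays for the $\binom nr$ choices of $I$. What remains is a geometric series with ratio about $Me^{-\Delta^2/8}$, in which $n$ does not appear.

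## 4 A lower bound for the relaxation without cuts

**Theorem 3** (Failure without cuts). *Consider a mixture sample with $C\le\Delta\le\sqrt{8\log(n/d)}-C$. Then (SDP) is tight with probability at most $C\exp\big(-ne^{-\Delta^2/8-C\Delta}\big)$.*

**Remark 3.** Theorem 1 does not exclude that (SDP) is tight at some partition other than the planted one. Theorem 3 does. For $d=n^{o(1)}$ and balanced classes, the two results together place the tightness threshold of (SDP) at $\Delta^2=(8+o(1))\log n$.

The proof, in Appendix C, shows that tightness of (SDP) forces an empty strip along the cluster boundaries. A Gaussian sample of this size has no such strip.

## 5 A phase transition at $4\log d$?

We do not prove a matching lower bound for (SDP+), but the following heuristic suggests one. Up to lower-order factors, the smallest margins are spaced $e^{\Delta^2/8}/n$ apart, and reassigning one point shifts the others by about $\sqrt d/n$. When $\Delta^2<4\log d$, the shifts exceed the spacing. Many boundary points then interact with random signs, as in a spin glass.

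**Conjecture 1.** *Fix $\varepsilon>0$ and $\alpha\in(0,1]$. For mixture samples with $d=\lfloor n^\alpha\rfloor$ and $\Delta^2\le(4-\varepsilon)\log d$, the probability that (SDP+) is tight tends to zero.*

Our results also leave open the cases of growing $k$ and of $d\gg n$.

## A Proofs for Section 2

**Proof of Proposition 1.** Point indices range over $N$. The constants $C,c$ below do not depend on $K_0$.

*Step 1: Reference points.* Let $r_i=x_i-m_{a(i)}$. By (4), the matrix with rows $r_i$ has norm at most $3\sqrt n+C_0\sqrt n+\kappa\Delta\sqrt{|B|}\le C\sqrt n$. The average of $h_{ib}$ over $i\in P_a$ is
$$H_{ab}=\|m_a-m_b\|^2-d/n_a-d/n_b\ge\Delta^2/2,$$
and $h_{ib}-H_{ab}=2r_i\cdot(m_a-m_b)$. Thus $\sum_{i\in P_a}(h_{ib}-H_{ab})^2\le Cn\Delta^2$. Define
$$S_a=\{i\in P_a\setminus B:\ h_{ib}\ge\tfrac34H_{ab}\text{ for all }b\ne a\},\qquad U=N\setminus\textstyle\bigcup_aS_a.$$
Chebyshev's inequality gives $|U|\le Cn/\Delta^2$. For large $K_0$, this implies $|U|\le n_a/9$ for every $a$.

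*Step 2: An identity for the objective.* Let $Z$ be feasible for (SDP+), and write $Z_{ij}=\langle v_i,v_j\rangle$. Let $\bar v_a$ be the average of $v_i$ over $S_a$, and put
$$e_i=v_i-\bar v_{a(i)},\qquad W_{ij}=\langle e_i,e_j\rangle,\qquad t_{ib}=n_b\langle e_i,\bar v_b\rangle.$$
For $b\ne a=a(i)$, define the nonnegative quantities
$$\chi_{ab}=\langle\bar v_a,\bar v_b\rangle,\qquad u_{ib}=n_b\langle v_i,\bar v_b\rangle=t_{ib}+n_b\chi_{ab}.$$
Let $\chi=\sum_{a<b}\chi_{ab}$ and $u_i=\sum_{b\ne a(i)}u_{ib}$.

The vector $\sum_jv_j=\sum_bn_b\bar v_b+\sum_je_j$ has inner product $1$ with every $v_i$. Taking its inner products with $e_i$ and with $n_a\bar v_a$ gives
$$\sum_bt_{ib}=-\sum_jW_{ij},\qquad n_a^2\|\bar v_a\|^2=n_a-\sum_{b\ne a}n_an_b\chi_{ab}-\sum_it_{ia}. \tag{7}$$

Since the trace is fixed, we may replace $XX^\top$ by $\Gamma=XX^\top-dI$. Let $\gamma_{ib}$ be the average of $\Gamma_{il}$ over $l\in P_b$, and let $\bar\Gamma_{ab}$ be the average of $\Gamma$ over $P_a\times P_b$. Put $\phi_{ib}=2\gamma_{ib}-\bar\Gamma_{bb}$ and $\phi_i=\phi_{i,a(i)}$. For $i\in P_a$ and $b\ne a$, direct computation gives
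$$h_{ib}=\phi_i-\phi_{ib},\qquad H_{ab}=\bar\Gamma_{aa}+\bar\Gamma_{bb}-2\bar\Gamma_{ab},\qquad\phi_i=\bar\Gamma_{aa}+2r_i\cdot m_a.$$
We have $\langle\Gamma,Z_{\mathcal P}\rangle=\sum_an_a\bar\Gamma_{aa}$ and
$$\langle\Gamma,Z\rangle=\sum_{a,b}n_an_b\bar\Gamma_{ab}\langle\bar v_a,\bar v_b\rangle+2\sum_{i,b}\gamma_{ib}t_{ib}+\langle\Gamma,W\rangle.$$
Define
$$G=\sum_{a<b}n_an_bH_{ab}\chi_{ab},\qquad L=\sum_i\sum_{b\ne a(i)}h_{ib}u_{ib}.$$
The second identity in (7) yields $\langle\Gamma,Z-Z_{\mathcal P}\rangle=-G+\sum_{i,b}\phi_{ib}t_{ib}+\langle\Gamma,W\rangle$. The first yields $\sum_{i,b}\phi_{ib}t_{ib}=-\sum_{i,j}\phi_iW_{ij}-L+2G$. Therefore
$$\langle\Gamma,Z-Z_{\mathcal P}\rangle=G-L+\sum_{i,j}(\Gamma_{ij}-\phi_i)W_{ij}. \tag{8}$$

All $h_{ib}$ are positive by (6), and $\sum_{i\in S_a}u_{ib}=|S_a|n_b\chi_{ab}$. Keeping only the reference points in $L$ gives
$$L\ge2\cdot\tfrac34\cdot\tfrac89\,G=\tfrac43G\ge c\Delta^2n^2\chi. \tag{9}$$

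*Step 3: Consequences of the cuts.* The cuts with $|T|=2$ say that $D_{ij}=\|v_i-v_j\|^2$ satisfies the triangle inequality. Hence
$$|\langle v_i-v_l,v_j-v_{l'}\rangle|=\tfrac12\big|(D_{il'}-D_{ij})+(D_{lj}-D_{ll'})\big|\le D_{jl'}.$$
Let $\tau_a$ be the average of $W_{ll}$ over $S_a$. Averaging the last display over $l\in S_{a(i)}$ and $l'\in S_{a(j)}$ gives
$$|W_{ij}|\le w_j:=W_{jj}+\tau_{a(j)}\qquad\text{for all }i,j. \tag{10}$$

Next, average (2) over the sets $T$ that contain one point from each $S_b$. This shows that
$$s_j:=Z_{jj}-\sum_b\langle v_j,\bar v_b\rangle+\chi\ge0.$$
The trace and row-sum constraints give $\sum_js_j=|N|\chi$. For $j\in P_a$,
$$W_{jj}=s_j-\chi+\sum_{b\ne a}\frac{u_{jb}}{n_b}-\frac{t_{ja}}{n_a}.$$
Over $j\in S_a$, the average of $t_{ja}$ is zero and that of $u_{jb}/n_b$ is $\chi_{ab}$. So $\tau_a\le n\chi/|S_a|\le C\chi$.

The vectors $e_i$ sum to zero on each $S_b$, so (7) and (10) give $-t_{ja}\le u_j+|U|w_j$. It follows that $w_j\le C\chi+s_j+Cu_j/n+w_j/9$. In other words,
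$$w_j\le Cu_j/n+\sigma_j,\qquad\text{where }\sigma_j\ge0\text{ and }\sum_j\sigma_j\le Cn\chi. \tag{11}$$

*Step 4: The quadratic term.* Let $\nu$ be the indicator vector of $U$, and set
$$\tilde x_i=\xi_i+\nu_i\mu_{z_i},\qquad\tilde\phi_i=2r_i\cdot m_{a(i)}+\nu_i\bar\Gamma_{a(i)a(i)}.$$
The differences $x_i-\tilde x_i$, $\phi_i-\tilde\phi_i$, and $1-\nu_i$ vanish on $U$ and are constant on each $S_a$, where the $e_i$ sum to zero. So the last term of (8) equals $\langle Q,W\rangle$, with
$$Q=\tilde X\tilde X^\top-dI-\tilde\phi\nu^\top.$$
Step 1 gives $\|\tilde X\|\le C\sqrt n$, $\|\tilde\phi\|\le C\Delta\sqrt n$, and $\|\nu\|\le C\sqrt n/\Delta$. Thus $\|Q\|\le Cn$. Also $|\tilde\phi_i|\le C\zeta_i$ by (4), so $|Q_{ij}|\le CA_{ij}$.

On the block $i,j\notin B$, we use the norm bound and $W\succeq0$. Every other pair has $i\in B_j$ or $j\in B_i$, and there we use (10). Together with (6), (11), and (9), this gives
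$$\begin{aligned}\langle Q,W\rangle&\le Cn\sum_{j\notin B}w_j+C\sum_jA(j,B_j)w_j\le\frac{Cn}{K_0}\sum_j\min(h_j,\Delta)\,w_j\\&\le\frac C{K_0}\big(L+\Delta n^2\chi\big)\le\frac C{K_0}L.\end{aligned}$$
For large $K_0$, (8) and (9) now imply $\langle\Gamma,Z-Z_{\mathcal P}\rangle\le-L/8$. So $Z_{\mathcal P}$ is optimal.

If $Z$ is also optimal, then $L=0$. Hence $\chi$ and all $u_j$ vanish, and (11) gives $e_j=0$ for all $j$. Thus $Z$ is constant on each diagonal block and zero elsewhere. The row sums force $Z=Z_{\mathcal P}$. ∎

## B Proofs for Section 3

We may assume that $n$ and $\Delta$ exceed any required constant and that $\sqrt d\le e^{\Delta^2/8}$, since otherwise Theorem 2 is vacuous. We write $q$ for any quantity of the form $\exp(-\Delta^2/8+C\Delta)$, so $q$ absorbs constants and powers of $\Delta$. Let $r_0=n/(M\Delta^3)$. A *candidate* is a stable partition with cost at most $\mathrm{OPT}+\kappa n$.

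Call $I\subset[n]$ *admissible* if the points outside $I$ have a unique optimal partition whose sizes $n'_a$ and centroids $m'_a$ satisfy (4) after relabeling. In that case put
$$\psi_a(x)=\|x-m'_a\|^2-d/n'_a,$$
and let $\operatorname{gap}_I(x)\ge0$ be the difference between the two smallest of $\psi_1(x),\dots,\psi_k(x)$. Both admissibility and the function $\operatorname{gap}_I$ depend only on the points outside $I$. A nonempty admissible set is *borderline* if
$$\min(\operatorname{gap}_I(x_j),\Delta)\le C_1A(j,I)/n\qquad\text{for all }j\in I, \tag{12}$$
where $C_1$ is fixed in the proof of Lemma 2.

**Lemma 1.** *There is a random set $B$ with $\Pr[\Omega,\ |B|>r_0]\le Mq$ such that the following hold on $\Omega\cap\{|B|\le r_0\}$. Every $j\notin B$ has $A(j,B)\le2n$. After relabeling, every candidate is faithful off $B$ and has $h_j\ge2\Delta$ for all $j\notin B$.*

**Lemma 2.** *On $\Omega\cap\{|B|\le r_0\}$, if no subset of $B$ is borderline, then the matrix of every candidate is the unique solution of (SDP+).*

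**Lemma 3.** *A fixed set of size $r$, with $1\le r\le r_0$, is borderline with probability at most $(Mqr/n)^r$.*

**Proof of Theorem 2.** We may assume $eMq\le1/2$, since otherwise the bound is vacuous for large $C$. By Lemma 3 and $\binom nr\le(en/r)^r$, a borderline set of size at most $r_0$ exists with probability at most
$$\sum_{r\ge1}(eMq)^r\le2eMq.$$
By Lemma 1, the conclusion of Lemma 2 therefore holds except with probability $CMq+e^{-n/2}$. Every minimizer of (1) is a candidate, so both claims follow. Finally, $M\le2\Delta^2\sqrt d$. ∎

### B.1 Coarse structure of stable partitions

**Lemma 4.** *On $\Omega$ and for $\Delta\ge C$, any partition with cost at most $\mathrm{OPT}+\kappa n$ can be relabeled so that $\|m_a-\mu_a\|\le C$ for all $a$ and $J=\{i:a(i)\ne z_i\}$ has size at most $Cn/\Delta^2$.*

*Proof.* The matrix $F$ with rows $m_{a(i)}-\mu_{z_i}$ has rank at most $2k$, and the cost is $\|\Xi-F\|_F^2$. Since $\mathrm{OPT}\le\|\Xi\|_F^2$,
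$$\|F\|_F^2\le2\langle\Xi,F\rangle+\kappa n\le6\sqrt{2kn}\,\|F\|_F+\kappa n.$$
So $\|F\|_F^2\le Cn$. Each class contains a row of $F$ with norm at most $C$, so each mean has a centroid within distance $C$. These centroids are distinct for large $\Delta$, which fixes the labeling. Every row indexed by $J$ then has norm at least $\Delta/2$. ∎

**Proof of Lemma 1.** Let $\bar\xi_a$ be the average noise in class $a$. Let $B$ be the set of $j$ that violate at least one of the following conditions.

- (G1) $|\xi_j\cdot\bar\xi_a|\le C_2\Delta$ for all $a$.
- (G2) $\|x_j-\mu_b\|^2-\|x_j-\mu_{z_j}\|^2\ge C_3\Delta$ for all $b\ne z_j$.
- (G3) $\sum_i(A_{ij}-M\Delta^3)_+\le n$.

*Size of $B$.* On $\Omega$, the contribution of $\xi_j$ itself to $\xi_j\cdot\bar\xi_a$ is at most $9\kappa$. The rest of $\bar\xi_a$ is independent of $\xi_j$ and has norm at most $3\sqrt\kappa$ on $\Omega$. So for large $C_2$, the probability that $\Omega$ holds and (G1) fails is at most $e^{-\Delta^2}$.

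Condition (G2) fails with probability at most $ke^{-(\Delta-C_3)^2/8}\le q$.

Bernstein's inequality and Gaussian tail bounds give $\Pr[A_{ij}>tM]\le Ce^{-ct}$. By Markov's inequality, (G3) fails with probability at most $CMe^{-c\Delta^3}\le e^{-\Delta^2}$.

Thus $\mathbb E[|B|\mathbf 1_\Omega]\le nq$, and Markov's inequality gives the stated probability. By (G3), every $j\notin B$ has $A(j,I)\le2n$ whenever $|I|\le r_0$, and $A(j,I)\le3n$ whenever $|I|\le2r_0$.

*Candidates.* Label a candidate as in Lemma 4, so that $n_a\ge n/(2\kappa)$. Write $m_a=\mu_a+\bar\xi_a+\epsilon_a$. For $j\notin B$, (G1) gives
$$\|x_j-m_a\|^2=\|x_j-\mu_a\|^2-2\xi_j\cdot\epsilon_a+O(\Delta),$$
with an implicit constant that does not depend on $C_3$. Choose $C_3$ large. Then any $j\notin B$ with
$$\max_a|\xi_j\cdot\epsilon_a|\le\Delta \tag{13}$$
satisfies $\|x_j-m_b\|^2-\|x_j-m_{z_j}\|^2\ge3\Delta$ for all $b\ne z_j$. By (3), such a point has $a(j)=z_j$, and then $h_j\ge2\Delta$. It remains to prove (13) for all $j\notin B$.

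The vectors $x_i-\mu_a-\bar\xi_a$ sum to zero over class $a$. So $n_a\epsilon_a$ is a signed sum of these vectors over a subset of $J$. Using $|J|\le Cn/\Delta^2$, we obtain
$$\|\epsilon_a\|\le C\frac{\sqrt{n|J|}+\Delta|J|}n\le C\sqrt{\frac{|J|}n},\qquad|\xi_j\cdot\epsilon_a|\le C\frac{d+A(j,J)}n.$$
Every $j\in J\setminus B$ violates (13), so
$$\Delta^2|J\setminus B|\le\|\Xi\|^2\sum_a\|\epsilon_a\|^2\le C|J|.$$
Hence $|J|\le2|B|\le2r_0$. It follows that $|\xi_j\cdot\epsilon_a|\le C\le\Delta$ for all $j\notin B$ and all $a$. ∎

### B.2 Constructing the ordering

**Proof of Lemma 2.** Fix a candidate $\mathcal P$ and a constant $K\ge K_0$, to be chosen below. Start with $I=B$. While some $j\in I$ has $\min(h_j,\Delta)>KA(j,I)/n$, remove one such $j$. From now on, $I$ denotes the final set and $\rho_j=A(j,I)$.

Let $\mathcal P'$ be the restriction of $\mathcal P$ to $[n]\setminus I$, and mark its sizes, centroids, and margins with primes. It is faithful off $B$, so it satisfies (4) and (5). We have
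$$m_a-m'_a=\frac1{n_a}\sum_{i\in I\cap P_a}(x_i-m'_a).$$
The norm of this vector is at most $2C_0$ by (4). By (5), it is also at most $C\sum_{i\in I}\zeta_i/n\le C\rho_j/n$ for every $j$. Its squared norm is therefore $O(\rho_j/n)$. Expanding the square and using (5) again,
$$\|x_j-m_a\|^2=\|x_j-m'_a\|^2-\frac{2d}{n_a}\mathbf 1\{j\in I\cap P_a\}+O(\rho_j/n).$$
Moreover, $|d/n_a-d/n'_a|\le C|I|/n\le C\rho_j/n$. Defining $\psi_a$ from $\mathcal P'$, we conclude that
$$h_{jb}=\begin{cases}h'_{jb}+O(\rho_j/n)&\text{if }j\notin I,\\ \psi_b(x_j)-\psi_{a(j)}(x_j)+O(\rho_j/n)&\text{if }j\in I.\end{cases} \tag{14}$$
The implicit constant does not depend on $K$, and we choose $K$ to exceed it.

Order $B\setminus I$ by time of removal. Each removed point $j$ satisfied $\min(h_j,\Delta)>K(A(j,B_j)+\rho_j)/n$. So (14) gives $\min(h'_j,\Delta)>K_0A(j,B_j)/n$. For $j\notin B$, Lemma 1 gives $h'_j\ge2\Delta-C\ge\Delta$ and $K_0A(j,B_j)/n\le2K_0<\Delta$. Thus Proposition 1 applies to $\mathcal P'$. If $I$ is empty, we are done.

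Suppose $I$ is nonempty. Then $\mathcal P'$ is the unique optimal partition of the points outside $I$, so $I$ is admissible. Let $j\in I$. Since $j$ was not removed, either $\Delta\le K\rho_j/n$ or $h_j\le K\rho_j/n$. Stability (3) and the expansion (5) give $h_j\ge-CA_{jj}/n\ge-C\rho_j/n$. In the second case, (14) therefore yields
$$\operatorname{gap}_I(x_j)\le\Big|\min_{b\ne a(j)}\psi_b(x_j)-\psi_{a(j)}(x_j)\Big|\le C\rho_j/n.$$
So (12) holds for a suitable constant $C_1$. Then $I\subseteq B$ is borderline, contrary to assumption. ∎

### B.3 Borderline sets are unlikely

**Proof of Lemma 3.** Condition on the points outside $I$, and assume $I$ is admissible. Let $V$ be the span of all the $\mu_a$ and $m'_a$. Put $p=\dim V\le2k$ and $d'=d-p$. For $j\in I$, write $\xi_j=\eta_j+\theta_j$ with $\eta_j\in V$ and $\theta_j\perp V$. These $2r$ vectors are independent standard Gaussians in their subspaces, and $\operatorname{gap}_I(x_j)$ depends only on $\eta_j$.

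*Total interaction.* Let $\Theta$ have rows $\theta_j$. We have $\zeta_j\le C(\Delta^2+\|\eta_j\|^2)+\|\theta_j\|$. The Cauchy–Schwarz inequality then gives
$$\sum_{j\in I}\frac{A(j,I)}{rM}\le Cr+\frac C{\Delta^2}\sum_{j\in I}\|\eta_j\|^2+Y,\qquad Y:=\frac{\|\Theta\Theta^\top-d'I_r\|_F+2\sum_j\|\theta_j\|}{\sqrt d}. \tag{15}$$

With probability at least $1-3e^{-u^2/2}$, we have $\|\Theta\|_F\le\sqrt{rd}+u$, and the singular values of $\Theta$, viewed as an $r\times d'$ matrix, lie within $\sqrt r+u$ of $\sqrt{d'}$ [23, Corollary 5.35]. On this event:

- If $r\le d'$, then $\|\Theta\Theta^\top-d'I_r\|_F\le\sqrt r\,\big(2\sqrt{d'}(\sqrt r+u)+(\sqrt r+u)^2\big)$.
- If $r>d'$, then $\|\Theta\Theta^\top-d'I_r\|_F\le\sqrt{d'}(2\sqrt r+u)^2+d'\sqrt r$.

Since $\sum_j\|\theta_j\|\le\sqrt r\,\|\Theta\|_F$, both cases give $Y\le C(r+u^2)$. Hence $\mathbb Ee^{c_1Y}\le e^{Cr}$ for a small constant $c_1>0$.

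*A single point.* Define
$$F_j(s)=\mathbb E\Big[e^{\|\eta_j\|^2/\Delta^2}\,\mathbf 1\{\min(\operatorname{gap}_I(x_j),\Delta)\le s\}\Big].$$
Always $F_j(s)\le C$. We claim that $F_j(s)\le qs$ for $s<\Delta$.

If $\operatorname{gap}_I(x_j)\le s$, then $|\psi_a(x_j)-\psi_b(x_j)|\le s$ for some $a\ne b$. This places $\eta_j$ in one of at most $k^2$ slabs of width at most $2s/\Delta$. In addition, some $b\ne z_j$ has $\psi_b(x_j)-\psi_{z_j}(x_j)\le\Delta$. With $D=\|m'_b-m'_{z_j}\|\ge\Delta-2C_0$, this difference is at least $D^2-2D(\|\eta_j\|+C_0)-C$. Hence $\|\eta_j\|\ge R:=\Delta/2-C$. Summing over spherical shells of unit thickness,
$$F_j(s)\le\frac{Cs}\Delta\sum_{l\ge0}(R+l+1)^{p-1}\exp\Big(-\Big(\frac12-\frac1{\Delta^2}\Big)(R+l)^2\Big)\le qs.$$

*All points together.* Let $t_j=\lceil A(j,I)/(rM)\rceil\ge1$ and $\varepsilon=C_1rM/n\le C_1/\Delta^3$. After decreasing $c_1$ if needed, (15) gives
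$$c_1\sum_jt_j\le r+\sum_j\|\eta_j\|^2/\Delta^2+c_1Y.$$
Summing over all possible values of the integers $t_j$, we see that the indicator of (12) is at most
$$e^{r+c_1Y}\prod_{j\in I}\ \sum_{t\ge1}e^{-c_1t}\,e^{\|\eta_j\|^2/\Delta^2}\,\mathbf 1\{\min(\operatorname{gap}_I(x_j),\Delta)\le\varepsilon t\}.$$
By independence, its expectation is at most $e^{Cr}\prod_j\sum_te^{-c_1t}F_j(\varepsilon t)$. Splitting each sum at $t=\Delta/\varepsilon$ gives
$$\sum_{t\ge1}e^{-c_1t}F_j(\varepsilon t)\le Cq\varepsilon+Ce^{-c_1\Delta/\varepsilon}\le Cq\varepsilon.$$
The last step uses $e^{-c_1\Delta/\varepsilon}\le C\varepsilon e^{-c_1\Delta/(2\varepsilon)}$ and $\Delta/\varepsilon\ge\Delta^4/C_1$. Absorbing the constants into $q$ yields the bound $(Mqr/n)^r$. ∎

## C Proofs for Section 4

**Proof of Theorem 3.** Label the components so that $\|\mu_1-\mu_2\|=\Delta$. Suppose that $\Omega$ holds and that $Z_{\mathcal P}$ solves (SDP). Then $\mathcal P$ minimizes (1), and Lemma 4 gives $\|m_a-\mu_a\|\le C$ for all $a$.

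*Tightness forces a margin.* The following duality calculation is standard [14, 16]. The program is strictly feasible, as a positive combination of $I$ and $\mathbf 1\mathbf 1^\top$ shows. So there are $\lambda\in\mathbb R$, $\alpha\in\mathbb R^n$, and a symmetric, entrywise nonnegative matrix $E$ vanishing on the diagonal blocks, such that
$$\Lambda=\lambda I+\tfrac12(\alpha\mathbf 1^\top+\mathbf 1\alpha^\top)-E-XX^\top\succeq0,\qquad\Lambda\mathbf 1_{P_a}=0\ \text{ for all }a.$$
Let $\bar\alpha_a$ be the average of $\alpha$ over $P_a$. For $i\in P_a$ and $b\ne a$, these equations give
$$\frac\lambda{n_a}+\frac{\alpha_i+\bar\alpha_a}2=x_i\cdot m_a,\qquad\frac{\alpha_i+\bar\alpha_b}2\ge x_i\cdot m_b.$$
Averaging the first relation over $P_a$ gives $\bar\alpha_a=\|m_a\|^2-\lambda/n_a$. Subtracting the first relation from the second then gives
$$g_{ib}\ge\lambda(1/n_a+1/n_b).$$
Testing $\Lambda$ on vectors that are supported on $P_a$ and orthogonal to $\mathbf 1$ shows that $\lambda\ge\|R_a\|^2$, where $R_a$ has rows $x_i-m_a$ for $i\in P_a$.

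Consider the first coordinates of the points in class $1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-cn}$, no interval of length $1/(2k)$ contains more than a $1/(2k)$ fraction of them. At least half of them are then at distance $1/(4k)$ or more from the first coordinate of every centroid. So $\max_a\|R_a\|^2\ge cn$. Hence there is a constant $c_2>0$ such that $g_{ib}\ge c_2$ for all $i$ and all $b\ne a(i)$.

In particular, no sample point lies in the strip
$$\mathcal S=\{x:0<f(x)<c_2\},\qquad f(x)=\min_{b\ne1}\|x-m_b\|^2-\|x-m_1\|^2.$$

*Every such strip contains a point.* Fix any centroids with $\|m_a-\mu_a\|\le C$. The function $f$ is $C\Delta$-Lipschitz. The set $\{f\le0\}$ is a union of $k-1$ half-spaces. Each is at distance at least $\Delta/2-C$ from $\mu_1$, and the one for $b=2$ is at distance at most $\Delta/2+C$. So under $\mathcal N(\mu_1,I_d)$ this set has measure $\Phi(-y)$ for some $0\le y\le\Delta/2+C$, where $\Phi$ is the standard normal distribution function.

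By Gaussian isoperimetry [7], its $t$-neighborhood has measure at least $\Phi(-y+t)$. Taking $t=c/\Delta$ shows that $\mathcal S$ has measure at least
$$\varepsilon_0:=e^{-\Delta^2/8-C_4\Delta}.$$

Each strip is a fixed Boolean combination of $2(k-1)$ half-spaces, so the strips form a class of VC dimension $v\le Cd$. By the $\varepsilon$-net theorem [6, 13], $s\ge C(v/\varepsilon_0)\log(1/\varepsilon_0)$ independent samples meet every set of measure at least $\varepsilon_0$ in the class, except with probability $2e^{-cs\varepsilon_0}$.

Class $1$ supplies $s\ge n/\kappa$ samples. The hypothesis of the theorem gives $n/d\ge e^{\Delta^2/8+C\Delta/4}$, so the condition on $s$ holds when the constant in the theorem is large. Therefore (SDP) is tight with probability at most $Ce^{-cn}+2e^{-cn\varepsilon_0}$, which implies the stated bound. ∎
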